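\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\op{o_{\mathbb P}}
\def\Op{O_{\mathbb P}}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\var{\operatorname{var}}
\def\cov{\operatorname{cov}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\opt{\textnormal{opt}}

\begin{document}
\title{\bf Which randomized experiments admit a tyranny-of-the-minority regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In completely randomized and stratified experiments, the tyranny-of-the-minority (ToM) regression gives, in one fit, the optimal linear covariate adjustment and a variance estimator that is conservative in general and consistent under constant effects. We determine which designs admit such a regression. We consider weakly dependent designs on $n$ units, with or without interference, whose marginal and nonzero pairwise exposure probabilities are bounded away from zero. The outcomes have bounded fourth moments, the covariates are bounded and fixed in number, and the weight matrix may be any symmetric function of the assignment. The answer depends only on the conflict graph, which joins two units when some combination of their exposures is impossible. A ToM regression exists if and only if there are correlation matrices of operator norm $o(n^{1/2})$ whose entries approach one on all but $o(n)$ edges of this graph. Our weights are explicit, and they are positive semidefinite when units not in conflict have independent exposures. With $n$ in place of $n^{1/2}$, the same condition is necessary and sufficient for the existence of any variance estimator, of whatever form, with the two properties above. It fails exactly when the conflict graph contains an expander of linear size infinitely often. If the conflict graph is a bounded-degree expander, then random populations with zero average effect can generate exactly the same distribution of data as random populations with a constant effect of order $n^{-1/2}$.
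\end{abstract}

\section{Introduction}

Design-based inference rests on an observation of \citet{neyman}. In a completely randomized experiment, the variance of the difference in means is not identified, but the usual variance estimator errs on the safe side, and its error vanishes when the treatment effect is constant. We call these two facts Neyman's property. One would like covariate adjustment to improve precision while keeping this property. \citet{freedman} showed that the analysis of covariance can hurt precision, and \citet{lin} gave two remedies. One adds treatment-covariate interactions. The other, the tyranny-of-the-minority (ToM) regression, keeps a common slope and reweights the units.

\citet{luliu} carried the ToM regression over to stratified, survey and cluster randomized experiments. In each case one weighted least squares fit returns both the optimal adjustment and a conservative standard error. The regressions were found one design at a time, and even for small strata the obvious weights need a correction. Their work raises the question of whether every design has a regression of this kind.

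For general designs, the two outputs of the regression have mostly been studied separately. \citet{middleton} and \citet{chang} estimate the optimal coefficient by inserting inverse probability weighted outcomes into its formula, and \citet{sudijono} derive optimal adjustments for two-sided experiments. For the variance, \citet{aronow} give a bound that is estimable under general designs and interference. \citet{mukerjee} introduce a family of estimators whose bias is a positive semidefinite quadratic form in the unit-level effects, and \citet{harshaw} choose among quadratic bounds by convex optimization. \citet{chattopadhyay} construct estimators with Neyman's property for broad classes of designs. Recent proposals include \citet{park} and \citet{klosin}. In network experiments, the kernel variance estimator of \citet{leung} can be anti-conservative under heterogeneous effects, and \citet{gao} repair this by enlarging the kernel. We know of no earlier characterization of the designs that admit a ToM regression, or of those that admit an estimator of arbitrary form with Neyman's property.

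We give both characterizations for weakly dependent designs whose marginal and nonzero pairwise exposure probabilities are bounded away from zero. We take outcomes with bounded fourth moments and a fixed number of bounded covariates. Both answers depend only on the conflict graph of \citet{kandiros}. Roughly, one must be able to break this graph into small pieces by cutting few edges. A ToM regression needs pieces of size $o(n^{1/2})$, in a spectral sense made precise below, whereas Neyman's property alone needs pieces of size $o(n)$. Hence there are three kinds of designs: those with a ToM regression, those with Neyman's property but no such regression, and those with neither. All three occur without interference, and all three occur in Bernoulli experiments on networks of bounded degree.

Our constructions combine the quadratic forms of \citet{mukerjee} and \citet{leung} with the principle of fitting a regression by minimizing an estimated variance \citep{rubin}. The main contribution is that the conditions under which they work are also necessary. The converse for regressions covers every weight matrix that depends on the assignment. The converse for variance estimation covers every function of the data.

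Section~\ref{sec:tom} treats ToM regression and Section~\ref{sec:var} treats variance estimation. Section~\ref{sec:app} applies the results to three families of designs, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{ToM regression adjustment in general randomized experiments}
\label{sec:tom}

\subsection{Notation and framework}

We consider a sequence of experiments with $n\to\infty$ units. The assignment $Z$, which may include auxiliary randomization, has a known distribution. It gives unit $i$ an exposure $T_i\in\{0,1,*\}$, and the outcome is $Y_i=Y_i(T_i)$. The potential outcomes are fixed, and the estimand is $\tau=n^{-1}\sum_i\tau_i$ with $\tau_i=Y_i(1)-Y_i(0)$. The label $*$ stands for anything outside the comparison, such as a third arm, not being sampled, or a partly treated neighborhood. None of our estimators uses the outcomes of such units. We call the design \emph{two-arm} if $*$ never occurs.

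We use $a=(i,z)$ and $b=(j,z')$, with $z,z'\in\{0,1\}$, to index the $2n$ potential outcomes under comparison, and collect these in $y\in\mathbb R^{2n}$. Define
\[
D_a=1\{T_i=z\},\quad \pi_a=\E D_a,\quad \pi_{ab}=\E(D_aD_b),\quad c_a=2z-1,\quad
\xi_i=\frac{D_{i1}}{\pi_{i1}}-\frac{D_{i0}}{\pi_{i0}}.
\]
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $A\succeq0$ means that $A$ is positive semidefinite. A correlation matrix is a positive semidefinite matrix with unit diagonal.

\begin{assumption}\label{a:design}
There is a constant $\eta>0$ such that, for all $n$,
\begin{itemize}
\item[(i)] every $\pi_a$ is at least $\eta$, and every $\pi_{ab}$ is either zero or at least $\eta$;
\item[(ii)] for all vectors $u$ and matrices $A$,
\[
\var\Big(\sum_au_aD_a\Big)\le\eta^{-1}\|u\|^2,\qquad
\var\Big\{\sum_{a,b}A_{ab}(D_a-\pi_a)(D_b-\pi_b)\Big\}\le\eta^{-1}\|A\|_F^2.
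\]
\end{itemize}
\end{assumption}

Part (ii) is what we mean by weak dependence. By Lemma~\ref{l:weak}, it holds for every stratified randomized experiment, and for every design with a dependency graph of bounded degree. Here a dependency graph is a graph on the units such that two disjoint sets with no edge between them have independent exposures.

The unadjusted estimator is the H\'ajek estimator $\hat\tau=h_1^\top Y-h_0^\top Y$, where $Y=(Y_1,\ldots,Y_n)^\top$ and $h_z$ has entries proportional to $D_{iz}/\pi_{iz}$ that sum to one. We set $h_z=0$ if group $z$ is empty. Let $P$ be the $2n\times2n$ projection that centers the vectors $Y(1)$ and $Y(0)$ separately, and put
\[
\Omega_{ab}=c_ac_b\Big(\frac{\pi_{ab}}{\pi_a\pi_b}-1\Big),\qquad \Gamma=P\Omega P,\qquad
V(y,y')=n^{-1}y^\top\Gamma y',\qquad V(y)=V(y,y).
\]
Let $X$ be the $n\times k$ covariate matrix. Let $J$ be the $2n\times n$ matrix with $(Jx)_{iz}=x_i$, and put $V_{xx}=n^{-1}X^\top J^\top\Gamma JX$ and $V_{x\tau}=n^{-1}X^\top J^\top\Gamma y$.

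\begin{assumption}\label{a:pop}
(i) $n^{-1}\sum_iY_i(e)^4=O(1)$ for $e=0,1,*$. (ii) The dimension $k\ge0$ is fixed, the entries of $X$ are uniformly bounded, and the eigenvalues of $V_{xx}$ are bounded away from zero.
\end{assumption}

Under Assumptions~\ref{a:design} and \ref{a:pop}, we have $n^{-1}\sum_iD_{iz}/\pi_{iz}=1+\op(1)$, and therefore
\begin{equation}\label{eq:linear}
n^{1/2}(\hat\tau-\tau)=n^{-1/2}\sum_ac_a(D_a/\pi_a-1)(Py)_a+\op(1).
\end{equation}
The leading term has variance $V(y)$. A linearly adjusted estimator has the form $\hat\tau-\beta^\top\hat\tau_x$ with $\hat\tau_x=X^\top(h_1-h_0)$. The corresponding variance $V(y-JX\beta)$ is minimized at $\beta^{\opt}=V_{xx}^{-1}V_{x\tau}$, and we denote the minimum by $V^{\opt}$.

\subsection{ToM regression}

A \emph{weight matrix} is a symmetric $n\times n$ matrix $Q$ that is determined by the design and by $Z$, and whose rows vanish for units with $T_i=*$. It may not depend on the outcomes or on $X$. It defines
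\[
\hat\beta=(X^\top QX)^{-1}X^\top QY,\qquad
\hat V=n^{-1}(Y-X\hat\beta)^\top Q(Y-X\hat\beta),
\]
with $\hat V=n^{-1}Y^\top QY$ when $k=0$. Consider any weighted or generalized least squares regression of $Y$ on $X$ and on further regressors, such as treatment indicators, fixed effects and their interactions, run on the units with exposure $0$ or $1$. If the weights and the further regressors are determined by the design and by $Z$, then the Frisch--Waugh--Lovell theorem puts its slope and residual sum of squares in this form with $Q\succeq0$. We also allow indefinite $Q$, as is usual for Horvitz--Thompson estimators of quadratic forms.

\begin{definition}\label{d:tom}
A sequence of weight matrices is a \emph{ToM regression} if, for all outcomes and covariates that satisfy Assumption~\ref{a:pop},
\begin{itemize}
\item[(T1)] $\hat\beta$ is well defined with probability tending to one, and $\hat\beta-\beta^{\opt}=\op(1)$;
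\item[(T2)] $\hat V\ge V^{\opt}-\op(1)$, and $\hat V=V^{\opt}+\op(1)$ if $\tau_1=\cdots=\tau_n$.
\end{itemize}
\end{definition}

These are the properties that \citet{luliu} establish for stratified experiments, where $\hat V/n$ is asymptotically equivalent to their $\textnormal{HC}_2$ variance estimator. By (T1), $\hat\tau^{\textnormal{tom}}=\hat\tau-\hat\beta^\top\hat\tau_x$ is within $\op(n^{-1/2})$ of the optimal linearly adjusted estimator. Suppose that the latter obeys a central limit theorem with variance $V^{\opt}$, bounded away from zero. Then (T2) makes the Wald interval asymptotically valid, and asymptotically exact under constant effects.

\subsection{Existence of a ToM regression}

The \emph{conflict graph} joins units $i\ne j$, written $i\sim j$, if $\Prob(T_i=z,T_j=z')=0$ for some $z,z'\in\{0,1\}$. Its degrees are bounded under Assumption~\ref{a:design}; see Lemma~\ref{l:basic}.

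\begin{definition}\label{d:sep}
A sequence of graphs on $n$ vertices is \emph{separable at scale} $\ell_n$ if there are $n\times n$ correlation matrices $G$ with
\[
\|G\|=o(\ell_n),\qquad \sum_{\{i,j\}:\,i\sim j}(1-G_{ij})=o(n).
\]
\end{definition}

For example, suppose that deleting $o(n)$ edges leaves components whose largest size is $o(\ell_n)$. Then we can take $G_{ij}=1$ within components and $G_{ij}=0$ across them. In general, minimizing the sum over edges subject to a bound on $\|G\|$ is a semidefinite program.

Given $G$, define a matrix $Q^\circ$ as follows. Its entry $Q^\circ_{ij}$ is zero if $T_i=*$ or $T_j=*$. Otherwise, with $a=(i,T_i)$ and $b=(j,T_j)$,
\begin{equation}\label{eq:Q}
Q^\circ_{ij}=
\begin{cases}
\xi_i\xi_jG_{ij}, & i=j \text{ or } i\sim j,\\
\xi_i\xi_j\{1-(1-G_{ij})\pi_a\pi_b/\pi_{ab}\}, & \text{otherwise}.
\end{cases}
\end{equation}
Let $H$ subtract the H\'ajek mean of each group, so that $(Hv)_i=v_i-h_{T_i}^\top v$ if $T_i\ne*$ and $(Hv)_i=0$ otherwise. Our weight matrix is $Q=H^\top Q^\circ H$.

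\begin{theorem}\label{t:tom}
Under Assumption~\ref{a:design}, a ToM regression exists if and only if the conflict graph is separable at scale $n^{1/2}$. More precisely:
\begin{itemize}
\item[(i)] If $G$ satisfies Definition~\ref{d:sep} with $\ell_n=n^{1/2}$, then $Q=H^\top Q^\circ H$ is a ToM regression. Under Assumption~\ref{a:pop},
\[
\hat V=V^{\opt}+\gamma+\op(1+\gamma),\qquad
\gamma=n^{-1}\sum_{i,j}G_{ij}(\tau_i-\tau)(\tau_j-\tau)\ge0.
\]
If $T_i$ and $T_j$ are independent for all distinct nonadjacent $i$ and $j$, then $Q\succeq0$.
\item[(ii)] If the conflict graph is not separable at scale $n^{1/2}$, then there is no ToM regression. If moreover the design is two-arm, then no sequence of positive semidefinite weight matrices satisfies (T1), even for $k=1$.
\end{itemize}
\end{theorem}

The last assertion does not involve standard errors. In such a design, no choice of nonnegative weights and auxiliary regressors, based on the design and the assignment, makes the least squares slope optimal for all populations.

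\begin{remark}
Consider a stratified experiment in which stratum $h$ has $n_h$ units, of which $n_{hz}=p_{hz}n_h\ge2$ are in arm $z$. There are no conflicts. Take $G_{ij}=-1/(n_h-1)$ for distinct units of stratum $h$, and $G_{ij}=0$ across strata. Then $Q=Q^\circ$ is block diagonal, and the block for stratum $h$ and arm $z$ is
\[
p_{hz}^{-2}\frac{n_{hz}}{n_{hz}-1}\big(I-n_{hz}^{-1}11^\top\big).
\]
This is exactly the regression of \citet{luliu}, including their correction for small strata.
\end{remark}

\begin{remark}
The matrix $Q$ annihilates the two group indicators. Consider the generalized least squares equations for $Y$ on these indicators and $X$, with weight matrix $Q+h_1h_1^\top+h_0h_0^\top$. The difference between the two intercepts is $\hat\tau^{\textnormal{tom}}$, and the residual sum of squares is $n\hat V$. Thus one fit gives both.
\end{remark}

\begin{remark}\label{r:larger}
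Part (i) remains true if the conflict graph is replaced, in Definition~\ref{d:sep} and in \eqref{eq:Q}, by any graph of bounded degree that contains it. Using a dependency graph gives $Q\succeq0$. If $G$ comes from a partition, then $\hat\beta$ is in this case the ordinary least squares slope of the block totals of $\xi_i(HY)_i$ on the block totals of $\xi_i(HX)_i$.
\end{remark}

\section{Variance estimation in general randomized experiments}
\label{sec:var}

When there is no ToM regression, one may try to obtain its two outputs separately. The coefficient causes no difficulty. Following \citet{middleton} and \citet{chang}, replace $y_a$ by $D_ay_a/\pi_a$ in $V_{x\tau}$. Under Assumptions~\ref{a:design} and \ref{a:pop}, the result is unbiased with variance $O(n^{-1}\max_ay_a^2)=O(n^{-1/2})$, whatever the conflict graph. The question is therefore whether the standard error can be obtained by other means.

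\begin{definition}
A statistic $\hat V=\hat V(Z,Y)$ has \emph{Neyman's property} if, for all outcomes that satisfy Assumption~\ref{a:pop}(i), $\hat V\ge V(y)-\op(1)$, and $\hat V=V(y)+\op(1)$ if $\tau_1=\cdots=\tau_n$.
\end{definition}

The statistic need not be quadratic or have finite moments, and it may use the outcomes of units with $T_i=*$. The \emph{spectral gap} of a graph is the second smallest eigenvalue of its Laplacian $\Delta$, which is defined by $w^\top\Delta w=\sum_{\{i,j\}:\,i\sim j}(w_i-w_j)^2$. Graphs with bounded degrees and with spectral gaps bounded away from zero are called expanders.

\begin{theorem}\label{t:neyman}
Under Assumption~\ref{a:design}, the following are equivalent.
\begin{itemize}
\item[(a)] Some statistic has Neyman's property.
\item[(b)] The conflict graph is separable at scale $n$.
\item[(c)] One can delete $o(n)$ edges of the conflict graph so that its largest component has size $o(n)$.
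\item[(d)] There is no $\delta>0$ such that, for infinitely many $n$, the conflict graph has a subgraph with at least $\delta n$ vertices and spectral gap at least $\delta$.
\end{itemize}
If $G$ is as in (b), then $n^{-1}Y^\top H^\top Q^\circ HY$ has Neyman's property.
\end{theorem}

The proof that (a) implies (d) uses consistency only under Fisher's sharp null, $Y_i(0)=Y_i(1)=Y_i(*)$. So if (d) fails, every variance estimator that is consistent under the sharp null is anti-conservative for some heterogeneous populations. The reason is the following finite-sample fact, which does not need Assumption~\ref{a:design}.

\begin{theorem}\label{t:mimic}
Suppose that the conflict graph has a subgraph on a set $\mathcal U$ of $m\ge2$ units, with degrees at most $d$ and spectral gap at least $\lambda>0$. There are two centered Gaussian distributions $\mathsf P_0$ and $\mathsf P_1$ for the potential outcomes, with covariance matrices of norm at most $86d^2/\lambda$, such that:
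\begin{itemize}
\item[(i)] under $\mathsf P_0$, $\tau_i=\theta$ for $i\in\mathcal U$ and $\tau_i=0$ otherwise, where $\theta\sim\mathcal N\{0,\lambda/(2m)\}$;
\item[(ii)] under $\mathsf P_1$, $\tau=0$ almost surely;
\item[(iii)] for almost every assignment, $Y$ has the same distribution under $\mathsf P_0$ and $\mathsf P_1$.
\end{itemize}
\end{theorem}

Suppose that the whole conflict graph is an expander. Then $\mathsf P_0$ is a mixture of populations with a constant effect of order $n^{-1/2}$. By (ii) and (iii), any test that has level $\alpha$ for every population with $\tau=0$ has average power at most $\alpha$ against this mixture.

\section{Applications}
\label{sec:app}

\subsection{Experiments with equal allocation}

In two-arm designs, the obstruction can arise only when some unit has unequal assignment probabilities.

\begin{corollary}\label{c:half}
Consider a two-arm design with $\Prob(T_i=1)=1/2$ for all $i$. Under Assumption~\ref{a:design}, the positive semidefinite matrix $H^\top\cov(\xi)H$ is a ToM regression.
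\end{corollary}

This weight matrix evaluates the randomization variance at the observed residuals, in the spirit of the imputation estimators of \citet{chattopadhyay}.

\subsection{Experiments with local dependence}

With unequal allocation, conflicts need not stay within blocks. Given a graph, let each edge select one of its two ends with a fair coin. Treat a unit if all of its edges select it and a further fair coin lands heads, all coins being independent. Neighbors are then never treated together, and the conflict graph is the given graph. This example leads to a classification for least squares in the usual sense.

\begin{corollary}\label{c:local}
For a sequence of graphs of bounded degree, the following are equivalent: (a) the graphs are separable at scale $n^{1/2}$; (b) every two-arm design that has these dependency graphs and satisfies Assumption~\ref{a:design}(i) has positive semidefinite weight matrices that satisfy (T1).
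\end{corollary}

\subsection{Network experiments}

Let the units form a network of bounded degree, and treat them independently with a fixed probability in $(0,1)$. Set $T_i=1$ if unit $i$ and all of its neighbors are treated, $T_i=0$ if none of them is treated, and $T_i=*$ otherwise. When outcomes depend only on the treatments in this neighborhood, $\tau$ is the effect of treating everyone rather than no one.

\begin{corollary}\label{c:net}
In this experiment, a ToM regression exists if and only if the network is separable at scale $n^{1/2}$, and it can then be taken positive semidefinite. A statistic with Neyman's property exists if and only if the network is separable at scale $n$. In particular:
\begin{itemize}
\item[(i)] if the network is planar, then a ToM regression exists;
\item[(ii)] if the network is a disjoint union of components of size $L_n$, with spectral gaps bounded away from zero, then a ToM regression exists if and only if $L_n=o(n^{1/2})$, and a statistic with Neyman's property exists if and only if $L_n=o(n)$.
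\end{itemize}
\end{corollary}

Part (ii) describes a study of separate, well connected villages or schools. Neyman's property requires only that the number of villages diverge. A ToM regression requires that it grow faster than the size of a village. Random regular graphs of fixed degree at least three are expanders with probability tending to one \citep{bollobas}, so a single typical network of this kind allows neither.

\section{Discussion}
\label{sec:disc}

Within Assumptions~\ref{a:design} and \ref{a:pop}, the existence of a ToM regression and of Neyman's variance guarantee is decided by which pairs of exposures are impossible. The sizes of the other joint probabilities affect the weights but not their existence.

The results have several limits. First, the matrix in Theorem~\ref{t:tom}(i) can be indefinite when units that are not in conflict are dependent. Corollaries~\ref{c:half}--\ref{c:net} give positive semidefinite weights, but we have not characterized all designs that have them. Second, the converses use Gaussian outcomes, so they do not cover procedures that are required to work only for uniformly bounded outcomes. Third, the constants in Theorem~\ref{t:mimic} are not optimized, and the variance inflation that they certify is small. Finally, Assumption~\ref{a:design} excludes vanishing exposure probabilities and growing degrees. It would be useful to know the exact cost of expansion, and the thresholds when the degrees grow.

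\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{s:A} contains notation and preliminary results. Sections~\ref{s:B}, \ref{s:C} and \ref{s:D} contain the proofs for Sections~\ref{sec:tom}, \ref{sec:var} and \ref{sec:app}, respectively.

\section{Notation and preliminary results}
\label{s:A}

We write $\langle A,B\rangle=\tr(A^\top B)$, use $\circ$ for the entrywise product, and put $\tilde D_a=D_a-\pi_a$. The symbol $\lesssim$ hides a constant that does not depend on $n$. We call a sequence $y\in\mathbb R^{2n}$ \emph{regular} if $\sum_ay_a^4=O(n)$. This implies $\|y\|^2=O(n)$ and $\max_ay_a^2=O(n^{1/2})$, and it implies that $Py$ is regular.

Let $s_i=\pi_{i1}/(\pi_{i1}+\pi_{i0})$. Define $n\times2n$ matrices $R$, $C$ and $M$, and a $2n\times n$ matrix $S$, by
\begin{gather*}
(Ry)_i=D_{i1}y_{i1}+D_{i0}y_{i0},\qquad (Cy)_i=y_{i1}-y_{i0},\qquad (My)_i=(1-s_i)y_{i1}+s_iy_{i0},\\
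(Sw)_{i1}=s_iw_i,\qquad (Sw)_{i0}=-(1-s_i)w_i.
\end{gather*}
Then $CJ=0$, $c=C^\top1$ and $SC+JM=I$. Every weight matrix satisfies $QY=QRy$ and $QRJ=Q$. Also $y^\top\Omega y=\var(\xi^\top Ry)$, so $\Omega\succeq0$. In a two-arm design, $\xi^\top RSw=\sum_iw_i$ is not random, and hence
\begin{equation}\label{eq:OS}
\Omega S=0.
\end{equation}

\begin{lemma}\label{l:basic}
Under Assumption~\ref{a:design}, $\|\Gamma\|\le\|\Omega\|=O(1)$, the conflict graph has bounded degree, and $|\langle\Gamma-\Omega,A\rangle|\lesssim\|A\|$ for every matrix $A$.
\end{lemma}
\begin{proof}
Assumption~\ref{a:design} gives $\|\Omega\|\le\eta^{-3}$. If $\pi_{ab}=0$, then $|\Omega_{ab}|=1$. Since $\sum_b\Omega_{ab}^2\le\|\Omega\|^2$, the degrees are at most $2\eta^{-6}$. Finally, $I-P$ has rank two, so $\Gamma-\Omega$ has rank at most four and bounded norm.
\end{proof}

\begin{lemma}\label{l:weak}
Assumption~\ref{a:design}(ii) holds if the exposures have a dependency graph of bounded degree, or if they are obtained by permuting fixed labels uniformly and independently within strata.
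\end{lemma}
\begin{proof}
In the first case, call two indices near if their units are equal or adjacent. The covariance matrix of the $D_a$ has $O(1)$ nonzero entries in each row, which gives the linear bound. The same is true of the covariance matrix of the products $\tilde D_a\tilde D_b$ over near pairs. For two pairs $(a,b)$ and $(a',b')$, neither of which is a near pair, the covariance of the products is zero unless each of $a',b'$ is near $a$ or $b$. So this covariance matrix also has $O(1)$ nonzero entries in each row. Splitting the quadratic form into these two parts gives the second bound.

In the second case, the spectral gap of random transpositions \citep{diaconis} and the Efron--Stein inequality across strata give
\[
\var(f)\lesssim\sum_hn_h^{-1}\sum_{i,j\text{ in stratum }h}\E(f^{ij}-f)^2,
\]
where $n_h$ is the stratum size and $f^{ij}$ is the value of $f$ after $T_i$ and $T_j$ are exchanged. The linear bound follows at once. Let $f=\tilde D^\top A\tilde D$, where we may take $A$ symmetric. Then $(f^{ij}-f)^2\lesssim\sum_a(A\tilde D)_a^2+\sum_{a,b}A_{ab}^2$, with the sums over the four indices of units $i$ and $j$. Hence $\var(f)\lesssim\E\|A\tilde D\|^2+\|A\|_F^2\lesssim\|A\|_F^2$, by the linear bound.
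\end{proof}

The next lemma hides a matrix in the entries that are never observed together. It is the source of both converses.

\begin{lemma}\label{l:lift}
Let $K_0$ be a symmetric $n\times n$ matrix supported on the diagonal and on the edges of the conflict graph. There is a symmetric $2n\times2n$ matrix $N$ such that
\[
CNC^\top=K_0,\qquad RNR^\top=0\ \text{almost surely},\qquad \langle\Omega,N\rangle=-1^\top K_01.
\]
The absolute sum of row $(i,z)$ of $N$ is at most that of row $i$ of $K_0$.
\end{lemma}
\begin{proof}
Put $N_{i1,i0}=N_{i0,i1}=-(K_0)_{ii}/2$. For each edge $\{i,j\}$, choose one pair $a=(i,z)$, $b=(j,z')$ with $\pi_{ab}=0$, and put $N_{ab}=N_{ba}=c_ac_b(K_0)_{ij}$. Let the other entries be zero. The first identity and the row bound are immediate. If $N_{ab}\ne0$, then $\pi_{ab}=0$, so $D_aD_b=0$ almost surely and $\Omega_{ab}=-c_ac_b$. This gives the second identity, and also $\langle\Omega,N\rangle=-c^\top Nc=-1^\top K_01$.
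\end{proof}

\begin{lemma}\label{l:random}
(i) Suppose that a bound of the form $U_n\le\op(1)$ holds for every fixed sequence of outcomes that satisfies Assumption~\ref{a:pop}(i) and every uniformly bounded covariate. Then it also holds for random outcomes and covariates that are jointly independent of $Z$, provided that the covariate is uniformly bounded and $\max_{i,e}\E Y_i(e)^4=O(1)$. The same is true within the class of populations that satisfy Fisher's sharp null.

(ii) Suppose that, given a $\sigma$-field $\mathcal F$, the variable $q$ is a polynomial of degree at most two in jointly Gaussian variables, or in independent uniform signs. Then, for every $r$,
\[
\Prob\{\E(q\mid\mathcal F)>r\}\le324\,\Prob(q>r).
\]
\end{lemma}
\begin{proof}
(i) Fix $\epsilon>0$ and a bound on the covariate and on the empirical fourth moments. The supremum of $\Prob(U_n>\epsilon)$ over this class tends to zero, since otherwise near maximizers would form a sequence that violates the hypothesis. By Markov's inequality, the random population lies in such a class with probability arbitrarily close to one.

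(ii) Work conditionally on $\mathcal F$, and let $W=q-\E q$ have variance $\sigma^2$. Hypercontractivity gives $\E W^4\le81\sigma^4$ \citep[Chapters 9 and 11]{odonnell}. H\"older's inequality then gives $\E|W|\ge\sigma/9$. Since $\E|W|=2\E\max(W,0)\le2\sigma\Prob(W\ge0)^{1/2}$, we have $\Prob(W\ge0)\ge1/324$. This also holds when $\sigma=0$, and it implies the claim.
\end{proof}

\section{Proofs for the results on ToM regression}
\label{s:B}

\subsection{Preliminary results}

\begin{lemma}\label{l:expand}
Suppose that Assumption~\ref{a:design} holds. Let $\sim$ denote adjacency in a graph of bounded degree that contains the conflict graph. Let $G$ be a correlation matrix with $\kappa=\|G\|=o(n)$ and $\sum_{i\sim j}(1-G_{ij})=o(n)$, and let $Q=H^\top Q^\circ H$. For regular $y$, put $t=CPy$ and $g=t^\top Gt$. Then
\begin{equation}\label{eq:quad}
(Ry)^\top Q(Ry)=nV(y)+g+\op(n+g).
\end{equation}
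If $\kappa=o(n^{1/2})$ and $x$ is uniformly bounded, then
\begin{equation}\label{eq:bilinear}
x^\top QRy=nV(Jx,y)+\op(n).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition of $Q^\circ$.} By \eqref{eq:Q},
\[
Q^\circ=\diag(\xi)\,G\,\diag(\xi)+RAR^\top,
\]
where $A_{ab}=(1-G_{ij})\Omega_{ab}/\pi_{ab}$ for distinct nonadjacent $i,j$, and $A_{ab}=0$ otherwise. Let $\tilde G=JGJ^\top$, which is a correlation matrix. The Schur product theorem gives $0\preceq\tilde G\circ\Omega\preceq\|\Omega\|I$. So the matrix with entries $(1-G_{ij})\Omega_{ab}/(\pi_a\pi_b)$ has bounded norm. It differs from $A$ by $O(1)$ in the entries with $i\sim j$. In the other entries it differs by $O(\Omega_{ab}^2)$, because $\pi_{ab}^{-1}-(\pi_a\pi_b)^{-1}=-c_ac_b\Omega_{ab}/\pi_{ab}$ when $\pi_{ab}>0$. The difference is symmetric with bounded absolute row sums. Hence $\|A\|=O(1)$, and $\|Q^\circ\|\lesssim\kappa$ since $\kappa\ge1$.

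\emph{Step 2: the main term.} For regular $y$ and $y'$, define
\[
u(y)=\xi\circ Ry-Cy,\qquad
W(y,y')=u(y)^\top Gu(y')+\sum_{a,b}A_{ab}D_aD_by_ay_b'.
\]
Thus $u(y)_i=\sum_zc_{iz}y_{iz}\tilde D_{iz}/\pi_{iz}$, and
\begin{equation}\label{eq:split}
(Ry)^\top Q^\circ Ry'=W(y,y')+u(y)^\top GCy'+u(y')^\top GCy+(Cy)^\top GCy'.
\end{equation}
Taking expectations,
\[
\E W(y,y')=y^\top\Omega y'-\sum_{a,b:\,i\sim j}(1-G_{ij})\Omega_{ab}y_ay_b'.
\]
The last sum is $o(n)$ by the Cauchy--Schwarz inequality, because $\sum_{i\sim j}(1-G_{ij})^2=o(n)$ and $\sum_{a,b:\,i\sim j}y_a^2y_b'^2=O(n)$.

We bound the variance by Assumption~\ref{a:design}(ii). Since $\sum_jG_{ij}^2\le\kappa$, the first term of $W$ has variance $\lesssim\sum_{a,b}G_{ij}^2(y_a^4+y_b'^4)\lesssim\kappa n$. In the second term, write $D_a=\pi_a+\tilde D_a$. The quadratic part has variance $\lesssim\sum_{a,b}A_{ab}^2(y_a^4+y_b'^4)\lesssim n$. One linear part has variance $\lesssim\max_ay_a^2\,\|A(\pi\circ y')\|^2\lesssim n^{3/2}$, where $\pi=(\pi_a)$, and the other is symmetric to it. Therefore
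\begin{equation}\label{eq:W}
W(y,y')=y^\top\Omega y'+\op(n).
\end{equation}
We also note that $\E\{u(y)^\top Gu(y)\}=y^\top(\tilde G\circ\Omega)y=O(n)$.

\emph{Step 3: the cross terms.} For regular $y'$, the variable $u(y')^\top Gt$ has mean zero and variance $\lesssim\sum_ay_a'^2(Gt)_i^2$. We have $(Gt)_i^2\le G_{ii}g=g$ and $\|Gt\|^2\le\kappa g$, so $\sum_i(Gt)_i^4\le\kappa g^2$. The variance is thus $\lesssim(n\kappa)^{1/2}g$, and
\begin{equation}\label{eq:cross1}
u(y')^\top Gt=\op(n+g).
\end{equation}
If $y'$ is uniformly bounded, the variance is also $\lesssim\|Gt\|^2\lesssim\kappa^2n$, so
\begin{equation}\label{eq:cross2}
u(y')^\top Gt=\Op(\kappa n^{1/2}).
\end{equation}

\emph{Step 4: centering.} Each H\'ajek mean is within $\Op(n^{-1/2})$ of the corresponding population mean. Hence $HRy=RPy-e$ with $\|e\|=\Op(1)$. By \eqref{eq:split}, \eqref{eq:W} and \eqref{eq:cross1}, the form $(RPy)^\top Q^\circ RPy$ equals the right side of \eqref{eq:quad}. Moreover $e^\top Q^\circ e=\Op(\kappa)$, and
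\[
|e^\top Q^\circ RPy|\le\|G^{1/2}(\xi\circ e)\|\,\|G^{1/2}\{t+u(Py)\}\|+\Op(n^{1/2})=\Op\{\kappa^{1/2}(n+g)^{1/2}\}.
\]
Both are $\op(n+g)$, which proves \eqref{eq:quad}.

For \eqref{eq:bilinear}, note that $PJx$ is uniformly bounded and $CPJx=0$. By \eqref{eq:split}, \eqref{eq:W} and \eqref{eq:cross2}, $(RPJx)^\top Q^\circ RPy=nV(Jx,y)+\op(n)$. Replacing $RP$ by $HR$ on both sides changes this by $\Op(\|Q^\circ\|n^{1/2})=\op(n)$.
\end{proof}

The next lemma supplies a certificate when a graph is not separable. Let $\mathcal K$ be the set of $n\times n$ matrices $K\succeq0$ with $K_{ii}\le1$ for all $i$.

\begin{lemma}\label{l:dual}
For graphs of bounded degree with Laplacians $\Delta$, let
\[
\rho_n=\max\Big\{\sum_i\mu_i:\ \mu\in[-1,1]^n,\ K\in\mathcal K,\ \Delta-\diag(\mu)+n^{-1/2}K\succeq0\Big\}\ \ge 0.
\]
If $\rho_n=o(n)$, then the graphs are separable at scale $n^{1/2}$.
\end{lemma}
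\begin{proof}
The function $\sum_i\mu_i(1-G_{ii})+\langle\Delta+n^{-1/2}K,G\rangle$ is affine in $G\succeq0$ and affine in $(\mu,K)$, which ranges over a compact convex set. The minimax theorem \citep{sion} gives
\[
\rho_n=\inf_{G\succeq0}\Big\{\sum_i|1-G_{ii}|+\langle\Delta,G\rangle+n^{-1/2}\max_{K\in\mathcal K}\langle K,G\rangle\Big\}.
\]
Choose $G$ for which the expression in braces is at most $\delta n$, where $0<\delta=\delta_n\to0$. By semidefinite programming duality, $\max_{K\in\mathcal K}\langle K,G\rangle$ is the minimum of $\sum_if_i$ over $f\ge0$ with $G\preceq\diag(f)$; both programs are strictly feasible. Fix a minimizer, so that $\sum_if_i\le\delta n^{3/2}$.

Call $i$ good if $G_{ii}\ge1/2$ and $f_i\le(\delta n)^{1/2}$. At most $(2\delta+\delta^{1/2})n$ vertices are not good. Write $G_{ij}=g_i^\top g_j$. Let $g_i'=g_i/\|g_i\|$ for good $i$, and give the other vertices new unit vectors, orthogonal to each other and to all the $g_j$. The Gram matrix $G'$ of these vectors is a correlation matrix with $\|G'\|\le\max\{1,2(\delta n)^{1/2}\}=o(n^{1/2})$. For good $i$ and $j$,
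\[
\|g_i-g_j\|^2=(\|g_i\|-\|g_j\|)^2+2\|g_i\|\|g_j\|(1-G_{ij}')\ge1-G_{ij}'.
\]
So the edges between good vertices contribute at most $\langle\Delta,G\rangle\le\delta n$ to the sum in Definition~\ref{d:sep}. There are $o(n)$ other edges.
\end{proof}

\subsection{Proof of Theorem~\ref{t:tom}(i) and Remark~\ref{r:larger}}

\begin{proof}
Apply \eqref{eq:bilinear} with $x$ a column of $X$, first to $y$ and then to the columns of $JX$. This gives $n^{-1}X^\top QY=V_{x\tau}+\op(1)$ and $n^{-1}X^\top QX=V_{xx}+\op(1)$, which imply (T1). The vector $\beta^{\opt}$ is bounded, so $y'=y-JX\beta^{\opt}$ is regular. The entries of $CPy'$ are $\tau_i-\tau$. By the normal equations,
\[
n\hat V=(Ry')^\top QRy'-(\hat\beta-\beta^{\opt})^\top X^\top QX(\hat\beta-\beta^{\opt})=(Ry')^\top QRy'+\op(n).
\]
Now \eqref{eq:quad} gives the expansion of $\hat V$. It implies (T2), because $\gamma\ge0$ and $\gamma=0$ under constant effects. If distinct nonadjacent units have independent exposures, then the matrix $A$ in the proof of Lemma~\ref{l:expand} is zero, and $Q\succeq0$.
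\end{proof}

\subsection{Proof of Theorem~\ref{t:tom}(ii)}

\begin{proof}
Suppose that $Q$ satisfies (T1) for $k=1$, and that one of the following holds:
\begin{itemize}
\item[(I)] $Q$ satisfies (T2) for $k=0$;
\item[(II)] $Q\succeq0$ and the design is two-arm.
\end{itemize}
By Lemma~\ref{l:dual}, it suffices to show that $\rho_n=o(n)$ for the conflict graph. We take $Y_i(*)=0$ throughout.

\emph{Step 1: after rescaling, $Q$ satisfies \eqref{eq:bilinear}.} By Lemma~\ref{l:basic}, the average of $V(Jx)$ over all sign vectors $x$ is $n^{-1}\sum_i\var(\xi_i)+o(1)$. Here $\var(\xi_i)=\pi_{i1}^{-1}+\pi_{i0}^{-1}\ge4$. For large $n$ we can therefore fix a sign vector $x_0$ with $V(Jx_0)\ge3$. Put $\omega=x_0^\top Qx_0/\{nV(Jx_0)\}$. In case (I), $\omega=1+\op(1)$. In case (II), (T1) implies that $\omega>0$ with probability tending to one. Replace $Q$ by $Q/\omega$ on the event $\omega>0$. This preserves (T1), (I) and (II). Now (T1) for the covariate $x_0$ gives \eqref{eq:bilinear} for $x=x_0$ and every regular $y$.

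Let $x$ be uniformly bounded. Put $x_1=Lx_0+x$, with the constant $L$ so large that $V(Jx_1,Jx_0)\ge1$. By the Cauchy--Schwarz inequality, $V(Jx_1)$ is then bounded away from zero. We have just shown that $x_0^\top Qx_1=nV(Jx_0,Jx_1)+\op(n)$. Property (T1) for the covariate $x_1$ and the outcomes $Jx_0$ gives
\[
\frac{x_1^\top Qx_0}{x_1^\top Qx_1}=\frac{V(Jx_1,Jx_0)}{V(Jx_1)}+\op(1).
\]
Hence $x_1^\top Qx_1=nV(Jx_1)+\op(n)$. Another use of (T1) gives \eqref{eq:bilinear} for $x_1$, and by linearity for $x$. With $F=R^\top QR-\Gamma$, this says that
\begin{equation}\label{eq:H}
x^\top J^\top Fy=\op(n)\quad\text{for all uniformly bounded } x \text{ and regular } y.
\end{equation}
By Lemma~\ref{l:random}(i), we may use \eqref{eq:H} and (T2) for random $x$ and $y$ that are independent of $Z$.

Let $(\mu,K)$ attain $\rho_n$, and define
\[
K_0=\Delta-\diag(\mu),\qquad K_1=K_0+n^{-1/2}K\succeq0,\qquad \Psi=S^\top FS.
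\]
We evaluate $\Psi$ against $K_0$, $K$ and $K_1$ in turn. From now on, $x$ is a vector of independent uniform signs.

\emph{Step 2: $\langle\Psi,K_0\rangle=-\rho_n+\op(n)$.} Let $N$ be given by Lemma~\ref{l:lift}. It has bounded absolute row sums. By Lemmas~\ref{l:basic} and \ref{l:lift},
\[
\langle F,N\rangle=\langle Q,RNR^\top\rangle-\langle\Gamma,N\rangle=1^\top K_01+O(1)=-\rho_n+O(1).
\]
Since $SC+JM=I$, we have $N-SK_0S^\top=JMN+SCNM^\top J^\top$. By the symmetry of $F$,
\[
\langle F,N\rangle-\langle\Psi,K_0\rangle=\tr(J^\top FB),\qquad B=(I+SC)NM^\top.
\]
The matrix $B$ is not random and has bounded absolute row sums, so $Bx$ is uniformly bounded. By \eqref{eq:H}, $x^\top J^\top FBx=\op(n)$. Given $Z$, this is a quadratic polynomial in $x$ with mean $\tr(J^\top FB)$. Lemma~\ref{l:random}(ii), applied to the polynomial and to its negative, gives $\tr(J^\top FB)=\op(n)$.

\emph{Step 3: $\langle\Psi,K\rangle=\op(n^{3/2})$.} Let $w\sim\mathcal N(0,K)$ be independent of $(Z,x)$, and let $y=Sw$. By \eqref{eq:H}, $(x^\top J^\top Fy)^2=\op(n^2)$. Its mean given $(Z,w)$ is $\|J^\top Fy\|^2$, so Lemma~\ref{l:random}(ii) gives $\|J^\top Fy\|=\op(n)$. We have $J^\top Fy=QRy-J^\top\Gamma y$ and $\|y\|=\Op(n^{1/2})$, so $\|QRy\|=\op(n)$. Consequently
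\[
|w^\top\Psi w|\le\|Ry\|\,\|QRy\|+y^\top\Gamma y=\op(n^{3/2}).
\]
The mean of $w^\top\Psi w$ given $Z$ is $\langle\Psi,K\rangle$, and Lemma~\ref{l:random}(ii) gives the claim.

\emph{Step 4: $\langle\Psi,K_1\rangle\ge-\op(n)$.} The matrix $K_1$ has a bounded diagonal and norm $O(n^{1/2})$. Let $w\sim\mathcal N(0,K_1)$ be independent of $Z$, and let $y=Sw$. Then $w^\top\Psi w=(Ry)^\top QRy-nV(y)$. In case (I), this is at least $-\op(n)$ by (T2). In case (II), it is at least $-y^\top\Gamma y$, and \eqref{eq:OS} and Lemma~\ref{l:basic} give
\[
\E(y^\top\Gamma y)=\langle\Gamma-\Omega,SK_1S^\top\rangle=O(n^{1/2}).
\]
So $w^\top\Psi w\ge-\op(n)$ in both cases, and Lemma~\ref{l:random}(ii) gives the claim.

Combining Steps 2--4,
\[
-\op(n)\le\langle\Psi,K_1\rangle=\langle\Psi,K_0\rangle+n^{-1/2}\langle\Psi,K\rangle=-\rho_n+\op(n).
\]
Since $\rho_n$ is nonnegative and not random, $\rho_n=o(n)$.
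\end{proof}

\section{Proofs for the results on variance estimation}
\label{s:C}

\subsection{Proof of Theorem~\ref{t:mimic}}

\begin{proof}
Put $\epsilon=\lambda/2$ and $\sigma^2=11d^2/\epsilon$. Laplacian eigenvalues are at most $2d$, so $\epsilon\le d$. Under both distributions, let the $Y_i(*)$, and the common values $Y_i(0)=Y_i(1)$ for $i\notin\mathcal U$, be independent $\mathcal N(0,\sigma^2)$ variables, independent of everything else. It remains to define the $2m$ outcomes under comparison in $\mathcal U$. In this proof, $J$, $C$, $R$ and $c$ refer to these units.

Let $\Delta_{\mathcal U}$ be the Laplacian of the subgraph, and let $K_0=\Delta_{\mathcal U}-\epsilon I$. Then $K_01=-\epsilon1$, and $t^\top K_0t\ge\epsilon\|t\|^2$ whenever $1^\top t=0$. Let $N$ be the matrix constructed in Lemma~\ref{l:lift}, so that $\|N\|\le3d$. Put $\Lambda=\sigma^2JJ^\top+N$. Since $J^\top c=0$,
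\[
\Lambda c=Nc,\qquad c^\top\Lambda c=1^\top K_01=-\epsilon m.
\]

We claim that the form $\Lambda$ is nonnegative on the hyperplane $c^\top w=0$. We have $CC^\top=J^\top J=2I$ and $CJ=0$. So any $w$ in this hyperplane can be written as $C^\top t+Jr$ with $1^\top t=0$, and
\[
w^\top\Lambda w\ge\epsilon\|t\|^2-12d\|t\|\|r\|+(4\sigma^2-6d)\|r\|^2\ge0,
\]
because $4\sigma^2-6d\ge36d^2/\epsilon$. Now define
\[
v=-\epsilon^{-1}Nc,\qquad \Sigma_0=\sigma^2JJ^\top+\frac{\epsilon}{m}vv^\top,\qquad \Sigma_1=\Sigma_0+N.
\]
For every $w$,
\[
w^\top\Sigma_1w=w^\top\Lambda w+\frac{(c^\top\Lambda w)^2}{\epsilon m}=\max_{s\in\mathbb R}\,(w+sc)^\top\Lambda(w+sc).
\]
The line $w+sc$ meets the hyperplane, so $\Sigma_1\succeq0$. Taking $w=c$ shows that $c^\top\Sigma_1c=0$.

Under $\mathsf P_1$, let $y\sim\mathcal N(0,\Sigma_1)$. Then $c^\top y=0$ almost surely, which is (ii). Under $\mathsf P_0$, let $y=J\zeta+\theta v$, with independent $\zeta\sim\mathcal N(0,\sigma^2I)$ and $\theta\sim\mathcal N(0,\epsilon/m)$. This vector has covariance $\Sigma_0$, and $Cv=-\epsilon^{-1}K_01=1$ gives (i). Since $RNR^\top=0$, we have $R\Sigma_0R^\top=R\Sigma_1R^\top$, which gives (iii). Finally, $(\epsilon/m)\|v\|^2\le18d^2/\epsilon$. So both covariance matrices have norm at most $2\sigma^2+18d^2/\epsilon+3d\le43d^2/\epsilon=86d^2/\lambda$.
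\end{proof}

\subsection{Proof of Theorem~\ref{t:neyman}}

\begin{proof}
The example after Definition~\ref{d:sep} shows that (c) implies (b). Equation~\eqref{eq:quad} shows that (b) implies (a), with the stated statistic.

\emph{(a) implies (d).} Suppose that $\hat V$ has Neyman's property and that (d) fails for some $\delta$. Work along the corresponding subsequence. Apply the construction of Theorem~\ref{t:mimic} with $\lambda=\delta$, $m\ge\delta n$, and the degree bound $d$ of Lemma~\ref{l:basic}. Extend $N$ and $v$ by zeros outside $\mathcal U$. Let $\mathsf P_{\textnormal{F}}$ be the distribution under which $Y_i(0)=Y_i(1)=Y_i(*)$ are independent $\mathcal N(0,\sigma^2)$ across units. In each case we draw the population independently of $Z$.

The matrix $\Gamma$ and all the covariance matrices have bounded norms. Hence the Gaussian quadratic form $V(y)$ has variance $O(n^{-1})$ under both $\mathsf P_{\textnormal{F}}$ and $\mathsf P_1$. Denote its two means by $\bar V_{\textnormal{F}}$ and $\bar V_1$. By Lemmas~\ref{l:basic} and \ref{l:lift},
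\begin{equation}\label{eq:gap}
\bar V_1-\bar V_{\textnormal{F}}=n^{-1}\Big\langle\Gamma,N+\frac{\epsilon}{m}vv^\top\Big\rangle=\frac{\epsilon m}{n}+O(n^{-1})\ge\frac{\delta^2}{2}-o(1).
\end{equation}
By Lemma~\ref{l:random}(i), $\hat V=\bar V_{\textnormal{F}}+\op(1)$ under $\mathsf P_{\textnormal{F}}$, and $\hat V\ge\bar V_1-\op(1)$ under $\mathsf P_1$.

Given $Z$, the vector $Y$ is $\mathcal N(0,\sigma^2I)$ under $\mathsf P_{\textnormal{F}}$. Given $(Z,\theta)$, it is $\mathcal N(\theta Rv,\sigma^2I)$ under $\mathsf P_0$. The likelihood ratio has second moment $\exp(\|\theta Rv\|^2/\sigma^2)$. Thus, for every event $\mathcal A$ determined by $(Z,Y)$ and every $L>0$,
\[
\mathsf P_1(\mathcal A)=\mathsf P_0(\mathcal A)\le\Prob(\|\theta v\|>L)+\exp\{L^2/(2\sigma^2)\}\,\mathsf P_{\textnormal{F}}(\mathcal A)^{1/2}.
\]
Since $\|\theta v\|=\Op(1)$, events with vanishing probability under $\mathsf P_{\textnormal{F}}$ also have vanishing probability under $\mathsf P_1$. So $\hat V=\bar V_{\textnormal{F}}+\op(1)$ under $\mathsf P_1$, which contradicts \eqref{eq:gap}.

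\emph{(d) implies (c).} We use the standard method of repeated sparse cuts; see \citet{kannan}. Cheeger's inequality \citep{mohar} concerns a graph with degrees at most $d$ and spectral gap $\lambda$. It gives a nonempty set $\mathcal S$, containing at most half of the vertices, with at most $(2d\lambda)^{1/2}|\mathcal S|$ outgoing edges.

Fix $\delta\in(0,1)$. By (d), for large $n$ every subgraph with at least $\delta n$ vertices has spectral gap less than $\delta$. Start with the whole vertex set. While some piece has at least $\delta n$ vertices, split it by Cheeger's inequality, and charge the deleted edges equally to the vertices of $\mathcal S$. Each charge to a vertex is at most $(2d\delta)^{1/2}$, and each time its piece shrinks by at least half. So a vertex is charged at most $1+\log_2(1/\delta)$ times. At the end all pieces have fewer than $\delta n$ vertices, and at most
\[
(2d\delta)^{1/2}\{1+\log_2(1/\delta)\}\,n
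\]
edges have been deleted. Letting $\delta$ tend to zero sufficiently slowly gives (c).
\end{proof}

\section{Proofs for the applications}
\label{s:D}

\subsection{Proof of Corollary~\ref{c:half}}

\begin{proof}
Let $\Xi=\cov(\xi)=J^\top\Omega J$, which has bounded norm. By \eqref{eq:OS} and $SC+JM=I$, we have $y^\top\Omega y'=(My)^\top\Xi My'$. Since $s_i=1/2$, we also have $Ry=My+r(y)$, where $r(y)_i=\tilde D_{i1}(Cy)_i$. For regular $y$ and $y'$, the variable $r(y)^\top\Xi My'$ has mean zero and variance $O(n^{3/2})$. Replacing $RP$ by $HR$ costs $\Op(n^{1/2})$, as in Step 4 of Lemma~\ref{l:expand}. Hence, for $Q=H^\top\Xi H$,
\[
(Ry)^\top QRy'=nV(y,y')+r(Py)^\top\Xi\,r(Py')+\op(n).
\]
The middle term is nonnegative when $y=y'$. It is zero when $y$ has constant effects, in particular when $y=Jx$. Properties (T1) and (T2) follow as in the proof of Theorem~\ref{t:tom}(i).
\end{proof}

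\subsection{Proof of Corollary~\ref{c:local}}

\begin{proof}
By Lemma~\ref{l:weak}, the designs in (b) satisfy Assumption~\ref{a:design}. A dependency graph contains the conflict graph, so Remark~\ref{r:larger} shows that (a) implies (b). Conversely, consider the design described before the corollary. The given graph is both a dependency graph and the conflict graph. If the degrees are at most $d$, then every $\pi_a$ is positive, and every $\pi_a$ and $\pi_{ab}$ is a multiple of $2^{-2d-2}$. So Assumption~\ref{a:design} holds, and Theorem~\ref{t:tom}(ii) shows that (b) implies (a).
\end{proof}

\subsection{Proof of Corollary~\ref{c:net}}

\begin{proof}
Two units are in conflict exactly when their closed neighborhoods intersect. So the conflict graph joins the units at network distance one or two, and it is also a dependency graph. Each pair of exposures depends on a bounded number of independent treatments. With Lemma~\ref{l:weak}, this gives Assumption~\ref{a:design}.

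Every correlation matrix satisfies $1-G_{il}\le2(1-G_{ij})+2(1-G_{jl})$, and every network edge lies on a bounded number of paths of length two. Hence the network and the conflict graph are separable at the same scales. The first two assertions now follow from Theorems~\ref{t:tom} and \ref{t:neyman}.

For (i), a planar graph can be split into components of size at most $L$ by deleting $O(nL^{-1/2})$ vertices \citep{lipton}. Take $L=n^{1/4}$ and delete the edges at these vertices.

For (ii), let $\ell_n$ be $n^{1/2}$ or $n$. If $L_n=o(\ell_n)$, then the components themselves show that the network is separable at scale $\ell_n$. Conversely, let $G$ satisfy Definition~\ref{d:sep}. Let $\lambda>0$ be a lower bound for the spectral gaps, and let $\Pi$ be the projection onto the vectors that are constant on each component. Then
\[
\lambda\langle I-\Pi,G\rangle\le\langle\Delta,G\rangle=2\sum_{\{i,j\}:\,i\sim j}(1-G_{ij})=o(n).
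\]
Therefore $n-o(n)=\langle\Pi,G\rangle\le\|G\|\,n/L_n$, which gives $L_n=o(\ell_n)$.
\end{proof}

\end{document}
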